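\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\h}{\mathbf h}
\newcommand{\f}{\mathbf f}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\nn}{\mathbf n}
\newcommand{\mm}{\mathbf m}
\newcommand{\e}{\mathbf e}
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the Failure of Unique Continuation for a Class of Non-Newtonian Fluids in Three Dimensions}
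\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stationary incompressible Navier--Stokes equations in three dimensions with viscosity $(1+|D\y|)^{\alpha-2}$. For every constant $\alpha>1$ other than the Newtonian value $2$, we construct a $C^\infty$ force and two $C^\infty$ solutions in a ball which agree in one half of the ball and differ in the other. For $2<\alpha<3$ we construct flows in a periodic channel with no-slip walls for which the difference of two solutions, or an unstable adjoint mode, is confined to an arbitrarily thin layer. The system linearized at the latter flow is neither approximately controllable nor stabilizable from outside the layer.
\end{abstract}

\section{Introduction}

The subject of this paper is unique continuation for steady flows of an incompressible fluid with shear dependent viscosity, and its role in the control of such flows. The velocity $\y$ and the pressure $p$ obey the generalized Navier--Stokes system
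\begin{equation}\label{state}
\left\{\begin{array}{ll}
-\dv S(D\y)+\y\cdot\nabla\y+\nabla p=\uu&\quad\mbox{in }\Omega\\[1mm]
\dv\y=0&\quad\mbox{in }\Omega\\[1mm]
\y=0&\quad\mbox{on }\partial\Omega,
\end{array}\right.
\end{equation}
with the extra stress tensor
$$S(\eta)=(1+|\eta|)^{\alpha-2}\eta .$$
Here $\Omega$ is three-dimensional, $D\y$ is the rate of strain and $\uu$ is a body force. The fluid is shear-thinning if $1<\alpha<2$ and shear-thickening if $\alpha>2$. For electro-rheological fluids $\alpha$ varies in space \cite{Ruz}. Our examples need only a constant exponent.

Guerra, Tiago and Sequeira \cite{GTS}, starting from the regularity theorem of \cite{CG}, studied the existence of optimal distributed controls for (\ref{state}) and left the optimality conditions for later work. In applications, for instance to blood flow \cite{GTS2}, one observes and controls only a part of the fluid. If the control acts on $\Omega_c$ and the velocity is measured on $\Omega_o$, the problem reads
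\begin{equation}\label{control}
(P)\ \left\{\begin{array}{l}
\mbox{Minimize }\ \displaystyle\frac12\int_{\Omega_o}|\y-\y_d|^2dx+\frac\nu2\int_{\Omega_c}|\vv|^2dx\\[3mm]
\mbox{subject to (\ref{state}) with force }\uu+1_{\Omega_c}\vv .
\end{array}\right.
\end{equation}
Two questions come with it. Do the force and the velocity on $\Omega_o$ determine the flow? Is the linearized state equation surjective, as the multiplier rule requires? By duality, the second question asks whether a solution of the adjoint equation that vanishes in $\Omega_c$ must vanish everywhere.

For $\alpha=2$ and smooth flows both answers are positive, by unique continuation for the Stokes system \cite{FL}. The same property underlies the controllability and stabilization of the Navier--Stokes equations \cite{FGIP,BT}. For nonlinear laws, optimality conditions were derived in \cite{CF,Sla,WR,Ar1,Ar2}; the results for fluids are two-dimensional or use a smallness condition to qualify the multiplier. Controllability to trajectories was proved in \cite{GT} for a nonlocal viscosity, whose linearization keeps the Stokes operator as principal part. The linearization of (\ref{state}) is instead an anisotropic system. General uniqueness theorems for elliptic systems, such as \cite{HLNS}, need assumptions on the characteristic roots. To our knowledge, it was not known whether unique continuation holds for smooth solutions of (\ref{state}).

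We show that it fails for every $\alpha\ne2$, both for the nonlinear system and for its adjoint linearization. The forces and flows are $C^\infty$, and the rate of strain never vanishes, so no degeneracy of $S$ is involved. For $2<\alpha<3$ we obtain global examples in a periodic channel, where both questions above have a negative answer and there are unstable modes that no control outside a thin layer can reach in the linearized system. The forces are specially constructed, and we make no claim about generic or analytic forces. For $\alpha<2$ and $\alpha\geq3$ our result is only local.

The closest earlier result is the fourth order linear elliptic equation in $\R^3$ of Pli\'s \cite{Plis}, see also \cite[Section 13.6]{Hor}. From it we take the idea of chaining exponential modes near a double characteristic root. In such examples the error is removed by dividing by the solution and declaring the quotient to be a coefficient. This is not possible here, since $S$ is fixed and the coefficients are determined by a flow. We remove the error by adding small rapid oscillations to the flow. Their averaged effect, a second order term of the kind found in small amplitude homogenization \cite{Tar}, turns out to produce an arbitrary stress. The use of oscillations is inspired by Nash \cite{Nash}, and their combination with an elliptic correction by G\"unther \cite{Gun}. The global examples also use the viscous vortex sheet of \cite{TG,Dra}.

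Section 2 fixes the notation and collects standard tools. Section 3 establishes the algebraic properties of $S$ on which the construction rests. Section 4 states and proves the main theorem and derives its consequences for control.

\section{Notation and classical results}

We write $x=(x',t)$, with $t=x_3$, and $\mathbb T^2=(\R/2\pi\mathbb Z)^2$. The space of real symmetric traceless $3\times3$ matrices is $\Sy$, and $a\odot b=\frac12(a\otimes b+b\otimes a)$. Products are extended bilinearly to complex vectors. The notation $\f\equiv\mathbf g$ means that $\f-\mathbf g$ is the gradient of a distribution on the domain considered.

The constructions depend on a small parameter $T>0$ and take place in
$$O=(-2,2)^2\times(0,T)\quad\mbox{(local case)}\qquad\mbox{or}\qquad O=\mathbb T^2\times(-T,T)\quad\mbox{(channel case)}.$$
In the channel case, vector fields are odd under $x\mapsto-x$, and scalars and tensors are even. If a linear step does not respect this symmetry, we average its output over it. We set
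$$r=T-|t|,\qquad k=r^{-20},\qquad k_0=T^{-20}.$$
Thus $k\ge k_0$ is large, and $k\to\infty$ as $|t|\to T$. Constants never depend on $T$ or on the function $\eps$ introduced below, and $o(1)$ refers to $T\to0$. For a positive function $g(t)$ we write $f=\cO(g)$ if
$$|\nabla^jf|\le C_j\,k^{C(j+1)}g\qquad\mbox{for all }j\geq0,$$
and call $C$ the \emph{exponent} of the estimate. A quantity is \emph{negligible} if it is bounded by $\varrho(k)$, where the function $\varrho$ is independent of $T$ and $\eps$ and decays faster than every power. We denote by $\|f\|_x$ the $C^{0,1/2}$ norm of $f$ on $O\cap B(x,1/k)$.

We will meet series whose $l$th term is $\cO(k^{-cl}g)$, with an exponent independent of $l$, and whose partial sums solve an equation with errors of the same type. As in Borel's lemma, we cut such a series at an index which tends to infinity with $k$ so slowly that the constants involved stay below $k^{c/2}$. The sum is then $\cO(g)$, and the error and its gradient are negligible relative to $g$. We call this \emph{asymptotic summation}.

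A \emph{weight} is a positive even function $W(t)\le e^{-\sqrt k}$ such that
\begin{equation}\label{weight}
c\exp\Big(-C\int_t^{t'}k\Big)\le\frac{W(t')}{W(t)}\le C\exp\Big(-\frac12\int_t^{t'}k\Big),\qquad0\le t\le t'<T.
\end{equation}
An \emph{amplitude} is a smooth even function $\eps(t)$, nonincreasing in $|t|$, with
$$0<\eps\le1/k,\qquad|\partial_t^j\eps|\le C_jk^j\eps .$$
With these $C_j$ fixed once and for all, every negligible $\varrho$ satisfies $\varrho\le\eps^3$, for small $T$, with some negligible amplitude $\eps$. Indeed, take $\eps=\exp(-g(\log\tilde k))$, where $\tilde k=(2T/(T^2-t^2))^{20}$ is comparable to $k$, $g(0)=0$, and $g'\geq1$ increases to infinity slowly enough, with bounded derivatives.

\begin{lemma}[Interior regularity]\label{reg}
Let $\y\in C^{1,1/2}_{loc}$ solve the first two equations of (\ref{state}) weakly, with a smooth force, in an open set where $D\y\neq0$. Then $\y$ and $p$ are smooth there. So are the $C^{1,1/2}_{loc}$ solutions of the adjoint linearized equation at such a $\y$.
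\end{lemma}

\begin{proof}
Apply difference quotients and the interior Schauder estimates for systems of Stokes type \cite{GM}.
\end{proof}

\begin{lemma}[Roughness of dichotomies]\label{dich}
Let the matrix $M$ have no eigenvalue with $|\mathrm{Re}\,\lambda|\le\frac12$, and let $\sup_{s\geq s_1}|M(s)-M|$ be small. The solutions of $Z'=M(s)Z$ that are bounded on $[s_1,\infty)$ satisfy $|Z(s')|\le Ce^{-(s'-s)/2}|Z(s)|$ for $s'\geq s\geq s_1$. Their values at $s$ form a subspace which tends to the stable subspace of $M$, uniformly in $s$, as the perturbation tends to zero.
\end{lemma}

\begin{proof}
See \cite[Lecture 4]{Cop}.
\end{proof}

\begin{lemma}\label{anti}
Let $g=k^{-a}\eps^2W$, with $a\in\R$ fixed. There is a linear operator $\mathcal I$ from vector fields to symmetric tensor fields such that, if $\|\f\|_x\le g$ for all $x\in O$, then $\dv\mathcal I\f=\f$ and $\|\mathcal I\f\|_x\le Ck^3g$.
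\end{lemma}

\begin{proof}
In the local case take $\mathcal I\f=\diag\big(\int_0^{x_1}f_1,\int_0^{x_2}f_2,-\int_t^Tf_3\big)$.

In the channel case $\int_O\f=0$, since $\f$ is odd. Write $\int f_3\,dt=\partial_1g_1+\partial_2g_2$ with periodic primitives $g_1,g_2$. Let $\beta(t)$ be a bump of width $1/k_0$ and integral one, centred at $0$, and subtract from $\f$ the divergence of $2\beta\,(g_1,g_2,0)\odot\e_3$. The third component of the remainder is $\partial_tF_{33}$, with $F_{33}$ vanishing at both ends. By averaging first in $x_1$ and then in $x_2$, the first component takes the form
$$\partial_1F_{11}+\partial_2F_{12}(x_2,t)+\partial_tF_{13}(t).$$
The entries $F_{12}$ and $F_{13}$ do not depend on $x_1$, so they do not affect the other components. The second component is treated in the same way. In both cases the bound follows from (\ref{weight}).
\end{proof}

The same formulas show that a smooth periodic field with zero integral, supported in a horizontal layer, is the divergence of a smooth symmetric tensor supported in that layer.

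\section{Properties of the extra tensor $S$}

For $\eta\in\Sy\setminus\{0\}$ put
$$E=\frac\eta{|\eta|},\qquad\mu=(1+|\eta|)^{\alpha-2},\qquad\kappa=\frac{(\alpha-2)|\eta|}{1+|\eta|}.$$
Then $\kappa>\min(0,\alpha-2)>-1$, $\kappa\ne0$ for $\alpha\neq2$, and
$$S'(\eta)X=\mu\,\big(X+\kappa(E:X)E\big).$$
Since $S$ has a potential, the forms $Y:S''[G,X]$ and $Y:S'''[G,G',X]$ are symmetric in all their arguments. For $\xi\in\mathbb C^3$ set
$$\rho=\xi\cdot\xi,\qquad\nn=\xi\times E\xi,\qquad\mm=\rho E\xi-(E\xi\cdot\xi)\xi,\qquad Q=\rho^2+2\kappa\,\nn\cdot\nn .$$

\begin{proposition}\label{symbol}
Modulo multiples of $\xi$ we have
\begin{equation}\label{null}
S'(\xi\odot\nn)\xi=\tfrac\mu2\,\rho\,\nn,\qquad S'(\xi\odot\mm)\xi=\tfrac\mu2\,Q\,E\xi .
\end{equation}
For real $\xi\ne0$ we have $Q\geq c|\xi|^4$, and the vector $\vv\perp\xi$ with $S'(\xi\odot\vv)\xi=\f$ modulo $\xi$ is $N(\xi)\f$, where
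\begin{equation}\label{inverse}
N(\xi)=\frac2\mu\,\frac{\rho^2I-\rho\,\xi\otimes\xi+2\kappa\,\nn\otimes\nn}{\rho\,Q}.
\end{equation}
\end{proposition}

\begin{proof}
If $\vv\cdot\xi=0$, then $S'(\xi\odot\vv)\xi=\frac\mu2(\rho\vv+2\kappa(E\xi\cdot\vv)E\xi)$. Now use $E\xi\cdot\nn=0$ and $E\xi\cdot\mm=\nn\cdot\nn$. For real $\xi$, the inequality $|E:(\xi\odot\mm)|\le|\xi\odot\mm|$ gives $2\nn\cdot\nn\le\rho^2$, which bounds $Q$ from below. Finally, $\mm$ and $\nn$ either form an orthogonal basis of $\xi^\perp$ or both vanish, and (\ref{inverse}) follows in each case.
\end{proof}

\begin{proposition}\label{param}
Let $|\eta|\geq1$. There are a convolution operator $\mathcal G$ and a smooth function $\Theta$, with kernel and function supported in the unit ball, such that for compactly supported symmetric $F$ the field $\w=\mathcal GF$ is solenoidal and
$$-\dv(S'(\eta)D\w)\equiv\dv(F-\Theta*F),\qquad\|\w\|_{C^{1,a}}\le C_a\mu^{-1}\|F\|_{C^{0,a}}\quad(0<a<1).$$
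The constants and the derivatives of $\Theta$ are bounded uniformly in $\eta$.
\end{proposition}

\begin{proof}
The polynomial $\rho Q$ is elliptic and homogeneous of degree six. Multiply the homogeneous fundamental solution of $(\rho Q)(-i\nabla)$ by a cutoff, to obtain $P$ with $(\rho Q)(-i\nabla)P=\delta-\Theta$. Set $\w=(\rho QN)(-i\nabla)P*\dv F$, noting that $\rho QN$ is a polynomial of degree four. The identity follows from Proposition \ref{symbol}. The map $F\mapsto\nabla\w$ is a truncated singular integral, which gives the estimate.
\end{proof}

We next examine the averaged effect of an oscillation of the flow. For real vectors $\xi\neq0$ and $\mathbf c\perp\xi$, let $G=\xi\odot\mathbf c$ and $\Gamma F=\xi\odot N(\xi)F\xi$. Define a symmetric operator $H_G(\eta)$ on $\Sy$ by
\begin{equation}\label{H}
H_GX=S'''[G,G,X]-2S''\big[G,\Gamma S''[G,X]\big].
\end{equation}

\begin{proposition}\label{span}
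Let $\alpha\neq2$. There are $\gamma_0\geq1$ and finitely many $G_j=\Xi_j\odot\mathbf c_j$, with pairwise non-parallel $\Xi_j\in\mathbb Z^3$ and $\mathbf c_j\perp\Xi_j$, such that the operators $H_j=H_{G_j}$ satisfy
$$\sum_j\big(Y:H_j(\eta)X\big)^2\geq c\,|\eta|^{2\alpha-8}|X|^2|Y|^2\qquad\mbox{for }|\eta|\geq\gamma_0,\ X,Y\in\Sy .$$
In particular, the matrices $H_jX$ span $\Sy$ whenever $X\ne0$.
\end{proposition}

\begin{proof}
As $\gamma\to\infty$, the map $\gamma^{1-\alpha}S(\gamma\,\cdot)$ converges in $C^3$, near the unit sphere, to $\eta\mapsto|\eta|^{\alpha-2}\eta$. By compactness and the density of rational directions, it suffices to prove the following for this limiting law at a unit matrix $E$: if $Y:H_GX=0$ for all $G$, then $X=0$ or $Y=0$. For this law $\mu=1$, $\kappa=\alpha-2$ and
\begin{equation}\label{S2}
S''[G,X]=\kappa\big((E:G)X+(E:X)G+(G:X)E+(\kappa-2)(E:G)(E:X)E\big).
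\end{equation}
Suppose that $X,Y\neq0$. Take $\mathbf c=\xi\times\e$, with $\e$ arbitrary, and multiply $Y:H_GX=0$ by $\rho Q$. This is a polynomial identity, so it also holds for complex $\xi$. On the cone $\rho=0$ it reduces, by (\ref{inverse}), to
$$\big(\nn\cdot S''[G,X]\xi\big)\big(\nn\cdot S''[G,Y]\xi\big)=0 .$$
On that cone $G\xi=0$, and so $\nn\cdot S''[G,X]\xi=-\kappa(\nn\cdot\e)(\nn\cdot X\xi)$. Hence $(\nn\cdot X\xi)(\nn\cdot Y\xi)=0$ there.

Consider the curve $\xi(s)=(1-s^2,i(1+s^2),2s)$ in the cone, for which $\xi\times\xi'=2i\xi$. The polynomial $p_X(s)=X\xi\cdot\xi$ depends injectively on $X\in\Sy$, and
$$2i\,\nn\cdot X\xi=(\xi\times\xi')\cdot(E\xi\times X\xi)=\tfrac12(p_Ep_X'-p_Xp_E').$$
Thus one of two Wronskians vanishes identically, and one of $X,Y$ is a multiple of $E$. By symmetry we may take $X=E$.

Homogeneity gives $S''[G,E]=\kappa S'G$ and $S'''[G,G,E]=(\kappa-1)S''[G,G]$. Also $\Gamma S'G=G$. Therefore $H_GE=-(\alpha-1)S''[G,G]$, and by (\ref{S2})
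$$2(E:G)(Y:G)+\big(|G|^2+(\kappa-2)(E:G)^2\big)(E:Y)=0\qquad\mbox{for all }G.$$
Choosing $\mathbf c$ orthogonal to $\xi$ and $E\xi$ gives $E:Y=0$. Then the product of the polynomials $E:G$ and $Y:G$ in $(\xi,\e)$ vanishes. This is impossible, since the matrices $G$ span $\Sy$.
\end{proof}

From now on $\alpha\ne2$ and $\gamma=2\gamma_0$. Our reference flows are
\begin{equation}\label{flows}
\begin{array}{ll}
\y_0=(U(t),0),\quad U'=\sqrt2\,\gamma\,(\cos t,\sin t)&\quad\mbox{if }\alpha>2,\\[1mm]
\y_0=\frac{\gamma}{\sqrt2}\,(x_1+tx_2,\ tx_1-x_2,\ -x_1x_2)&\quad\mbox{if }\alpha<2 .
\end{array}
\end{equation}
Both are solenoidal, $D\y_0$ depends only on $t$, and $|D\y_0|\geq\gamma$.

\begin{proposition}\label{double}
Let $\eta=D\y_0(t)$ and $\xi=(\cos\theta,\sin\theta,i\lambda)$. Then $Q$ is a real quadratic polynomial in $\lambda^2$. There is $\theta_*\in(0,\pi/2)$ such that, at $(t,\theta)=(0,\pm\theta_*)$:
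\begin{enumerate}
\item its discriminant $\Delta(t,\theta)$ vanishes, while $\partial_t\Delta\ne0$ and $\partial_\theta\Delta\neq0$;
\item the double root is $\lambda_*^2$ with $0<\lambda_*<1$, and $\nn\neq0$ for $\lambda=\pm1$;
\item the real and imaginary parts of the two matrices $X^\pm=\xi\odot\mm$, taken at $\lambda=\lambda_*$, are four linearly independent matrices.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\rho=1-\lambda^2$ and $\nn\cdot\nn=\rho\,E\xi\cdot E\xi-(E\xi\cdot\xi)^2$.

If $\alpha>2$, then $\kappa>0$ is constant. With $c=\cos^2(\theta-t)$ we find
$$Q=(1+\kappa)\rho^2-\kappa(1+3c)\rho+4\kappa c,\qquad\Delta=\kappa\big(\kappa(1-c)(1-9c)-16c\big).$$
So $\Delta$ has a simple zero $c\in(0,\frac19)$, at which the double root is $\rho=8c/(1+3c)\in(0,1)$. At $t=0$,
$$\sqrt2\,\mm=\big(i\lambda(\rho-2c),\ -2i\lambda\xi_1\xi_2,\ \xi_1(1+\lambda^2)\big).$$
The diagonal of $X^\pm$ is imaginary and not zero. The entry $X_{13}$ is real, and it is not zero because $E:X^\pm=\nn\cdot\nn=-\rho^2/(2\kappa)$. The entries $X_{12}$ and $X_{23}$ are real multiples of $i\xi_2(\rho-4c)$ and $\xi_1\xi_2(1+3\lambda^2)$, and neither vanishes.

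If $\alpha<2$, then $-1<\kappa<0$ and $\partial_t\kappa=0$ at $t=0$. With $c=\cos(2\theta-\arctan t)$ we find
$$Q=\rho^2+\kappa\rho-\kappa c^2,\qquad\Delta=\kappa(\kappa+4c^2).$$
So $\Delta$ has a simple zero $c\in(0,\frac12)$, at which the double root is $\rho=2c^2$. At $t=0$,
$$\sqrt2\,\mm=c\,\big((2c-1)\xi_1,\ -(2c+1)\xi_2,\ -i\lambda\big).$$
The diagonal of $X^\pm$ is real and not zero. The entries $X_{13}$, $X_{12}$, $X_{23}$ are nonzero real multiples of $i$, $1$, $i$, respectively.

In both cases $E\xi\cdot\xi\neq0$ for $\lambda=\pm1$, so $\nn\ne0$ there. Changing the sign of $\theta$ changes the sign of the entries $12$ and $23$ and fixes the others. Hence the real and imaginary parts of $X^++X^-$ and $X^+-X^-$ are nonzero and occupy disjoint sets of entries.
\end{proof}

\section{Main Result}

Write $\mathcal A(\y)=-\dv S(D\y)+\y\cdot\nabla\y$. On solenoidal fields, its linearization and the adjoint of the linearization are
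\begin{align*}
L_\y\z&=-\dv\big(S'(D\y)D\z-\y\otimes\z-\z\otimes\y\big),\\
L_\y^*\z&=-\dv\big(S'(D\y)D\z+\y\otimes\z+\z\otimes\y\big)+2(D\y)\z .
\end{align*}

\begin{definition}
A \emph{smooth flow} with force $\uu\in C^\infty$ is a solenoidal field $\y\in C^\infty$ such that $\mathcal A(\y)\equiv\uu$ and $D\y$ vanishes nowhere. An \emph{adjoint mode} of $\y$ with growth rate $\sigma$ is a smooth solenoidal field $\varphi\not=0$ such that $L^*_\y\varphi+\sigma\varphi+\nabla q=0$ for some $q$.
\end{definition}

\begin{theorem}[Main Result]\label{main}
Let $\alpha>1$ be a constant different from $2$, and let $\sigma\geq0$.
\begin{enumerate}
\item There are a ball in $\R^3$, divided by a plane into open halves $B^+$ and $B^-$, and two smooth flows $\y_1,\y_2$ in it with the same force, such that $\y_1=\y_2$ in $B^+$ and $D\y_1\neq D\y_2$ at every point of $B^-$. Likewise, there is a smooth flow in a ball with an adjoint mode of growth rate $\sigma$ that vanishes in a half of the ball.
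\item Assume that $2<\alpha<3$, and let $\Omega=\mathbb T^2\times(-1,1)$ and $0<\delta<1$.
\begin{enumerate}
\item There are $\uu\in C^\infty(\bar\Omega)$ and two distinct smooth flows solving (\ref{state}) whose velocities and pressures coincide for $|x_3|\geq\delta$.
\item There are $\uu\in C^\infty(\bar\Omega)$ and a smooth flow $\y$ solving (\ref{state}) with an adjoint mode $\varphi$ of growth rate $\sigma$, such that $\varphi$ and $q$ are supported in $|x_3|<\delta$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The proof needs three propositions. The first turns an approximate solution into an exact one, and the other two construct approximate solutions. We treat two equations $\mathcal E_\y(\z)\equiv0$ together:
$$\mbox{(N)}\quad\mathcal E_\y(\z)=\mathcal A(\y+\z)-\mathcal A(\y),\ \ \cL_\y=L_\y;\qquad\quad\mbox{(A)}\quad\mathcal E_\y(\z)=\cL_\y\z=L_\y^*\z+\sigma\z .$$
We abbreviate $\cL_0=\cL_{\y_0}$ and $H_j=H_j(D\y_0)$.

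\begin{definition}\label{approx}
An \emph{approximate solution} consists of smooth solenoidal fields $\y_0,\z_0$ on $O$ and a weight $W$, given for every small $T$ and every amplitude $\eps$, with the following properties.
\begin{itemize}
\item[(i)] $\y_0=\cO(1)$, $|D\y_0|\geq\gamma_0$, $\z_0=\cO(W)$, and $|D\z_0|\geq cW$ for $|t|\geq T/2$.
\item[(ii)] $\cL_0\z_0-\dv\big(\eps^2\sum_jH_jD\z_0\big)\equiv\f_0$, where $(|\f_0|+|\nabla\f_0|)/W$ is negligible.
\item[(iii)] For every fixed $a$ and every symmetric $\bar F=\cO(k^{-a}\eps^2W)$ there are a solenoidal $\bar\w=\cO(k^{-a}\eps^2W)$ and functions $b_j=\cO(k^{-a})$ such that
$$\cL_0\bar\w-\dv\Big(\eps^2\sum_jb_jH_jD\z_0\Big)\equiv\dv\bar F .$$
They depend linearly and continuously (in $C^\infty_{loc}$) on $\bar F$, and their exponents depend only on that of $\bar F$.
\end{itemize}
\end{definition}

If $|D\z_0|\geq cW$ on the support of $\bar F$, then the fields in (iii) are provided by Proposition \ref{span}. We take $\bar\w=0$, and for $(b_j)$ the solution of least norm of
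\begin{equation}\label{algebraic}
\eps^2\sum_jb_jH_jD\z_0=-\big(\bar F-\tfrac13(\mathrm{tr}\,\bar F)I\big).
\end{equation}

\begin{proposition}\label{exact}
Given an approximate solution, one can choose $\eps$ such that, for all small $T$, there are solenoidal fields $\h\in C^\infty(O)$ and $\z\in C^{1,1/2}_{loc}(O)$ with
$$\mathcal E_{\y_0+\h}(\z)\equiv0 .$$
This holds in $O$ in the channel case, and in $O'=(-\frac12,\frac12)^2\times(T/2,T)$ in the local case. Each derivative of $\h$ is negligible, and so are $\|\z\|_x$, $\|\nabla\z\|_x$ and $|D\z-D\z_0|/W$.
\end{proposition}

\begin{proof}
We choose three integers $p_1,p_2,p_3$, then $\eps$, and finally $T$, in this order. Put $\Lambda=k^{p_1}$ and $K=k^{p_3}$. Let $\mathcal K$ be the set of symmetric tensor fields with
$$\|F\|_x\le k^{-p_2}\eps^2W\qquad\mbox{for all }x\in O.$$
In the local case we also require support in $[-1,1]^2\times[T/4,T)$. The set $\mathcal K$ is convex, and compact for locally uniform convergence. To each $F\in\mathcal K$ we attach $\h$ and $\z$ such that $\mathcal E_{\y_0+\h}(\z)\equiv\dv(F+R)$, with $R$ much smaller than the bound on $F$.

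\smallskip\noindent\emph{Step 1: the rough part of $F$.}
Take a smooth partition of unity $\zeta_l$ subordinate to balls of radius $1/\Lambda$ with bounded overlap. Apply Proposition \ref{param}, rescaled to that radius, to $\zeta_lF$, with $\eta$ equal to the value of $D\y_0$ at the centre. Let $\w$ be the sum of the resulting fields, and $\bar F$ the sum of the smoothed tensors. Then $\bar F=\cO(k^{-p_2}\eps^2W)$, with an exponent that depends only on $p_1$.

Measured in units of $k^{-p_2}\eps^2W$, and up to fixed powers of $k$, the gradient of each piece of $\w$ has supremum $O(1)$ and H\"older seminorm $O(\Lambda^{1/2})$. The piece itself has norm $\|\cdot\|_x$ of order $\Lambda^{-1/2}$. On its support, $S'(D\y_0)$ differs from its frozen value by $O(\Lambda^{-1})$, with seminorm $O(\Lambda^{-1/2})$. We apply Lemma \ref{anti} to the terms of $\cL_0\w$ that are not in divergence form, and obtain
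\begin{equation}\label{step1}
\cL_0\w\equiv\dv(F-\bar F+R_1),\qquad\|R_1\|_x\le Ck^{C_1}\Lambda^{-1/2}k^{-p_2}\eps^2W .
\end{equation}
Here $C_1$ does not depend on $p_1,p_2,p_3$. Fix $p_1\geq2C_1+2$.

\smallskip\noindent\emph{Step 2: the smooth part of $F$.}
Let $\bar\w$ and $b_j$ be given by (iii). The exponent of $b_j=\cO(k^{-p_2})$ does not depend on $p_2$, so we can fix $p_2$ such that $|b_j|\le\frac12$ for small $T$. Choose even functions $\chi_i(t)=\cO(1)$, supported where $k$ is comparable to $2^i$, with $\sum_i\chi_i^2=1$. Then
$$a_{ij}=\eps\chi_i\sqrt{1+b_j}=\cO(\eps),$$
uniformly in $F$. No exponent in Step 3 depends on $p_3$.

\smallskip\noindent\emph{Step 3: oscillations.}
For $\omega\in\mathbb Z^3\setminus\{0\}$ and a field $\vv\perp\omega$, set
$$[\vv]_\omega=\curl\big(i|\omega|^{-2}\omega\times\vv\,e^{i\omega\cdot x}\big).$$
This field is solenoidal. It equals $\vv e^{i\omega\cdot x}$ plus a term containing $|\omega|^{-1}\nabla\vv$. Suppose that $\f=\cO(g)$ is supported where $|\omega|$ is comparable to $K$. By Proposition \ref{symbol},
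$$\cL_0[N(\omega)\f]_\omega\equiv(\f+\f')e^{i\omega\cdot x},$$
where $\f'$ has the same support and $\f'=\cO(k^{C}K^{-1}g)$, with the same exponent as $\f$ (we may assume this is at least the exponent of the coefficients). Take $p_3\geq C+1$. Iteration and asymptotic summation then solve $\cL_0\vv\equiv\f e^{i\omega\cdot x}$ with leading term $[N(\omega)\f]_\omega$, up to an error which, with its gradient, is negligible relative to $g$.

Put $K_i=2^{ip_3}$ and $\omega_{ij}=K_i\Xi_j$, and define
$$\h=\sum_{i,j}2K_i^{-1}\,\mathrm{Im}\,[a_{ij}\mathbf c_j]_{\omega_{ij}} .$$
Expand $\cL_{\y_0+\h}=\cL_0+\cL^{(1)}+\cL^{(2)}+\cdots$ in powers of $\h$. The principal parts of $\cL^{(1)}\z$ and $\cL^{(2)}\z$ are $-\dv S''[D\h,D\z]$ and $-\frac12\dv S'''[D\h,D\h,D\z]$. By the procedure just described, solve $\cL_0\w_1\equiv-\cL^{(1)}\z_0$. Then
\begin{align*}
D\h&=2\sum a_{ij}G_j\cos(\omega_{ij}\cdot x)+\cdots,\\
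D\w_1&=-2\sum a_{ij}\,\Gamma_jS''[G_j,D\z_0]\cos(\omega_{ij}\cdot x)+\cdots,
\end{align*}
where $\Gamma_j$ is $\Gamma$ for $\xi=\Xi_j$. The omitted terms are multiples of $e^{\pm i\omega_{ij}\cdot x}$ with coefficients $\cO(\eps/K)$ and $\cO(\eps W/K)$, respectively.

The second order term $\cL^{(2)}\z_0+\cL^{(1)}\w_1$ is a sum of waves with frequencies $\pm\omega_{ij}\pm\omega_{i'j'}$. Because the $\Xi_j$ are not parallel, such a frequency has length comparable to $K$, unless it is $\omega_{ij}-\omega_{ij}$. We cancel the waves of nonzero frequency by $\cL_0\w_2$, where $\w_2$ is a sum of waves with coefficients $\cO(\eps^2W/K)$. By (\ref{H}), the part of frequency zero is $-\dv\big(\sum a_{ij}^2H_jD\z_0\big)+\cO(\eps^2W/K)$. Using Lemma \ref{anti}, we arrive at
\begin{equation}\label{step3}
\cL_0(\w_1+\w_2)+\cL^{(1)}(\z_0+\w_1)+\cL^{(2)}\z_0\equiv\dv\Big(R_2-\eps^2\sum_j(1+b_j)H_jD\z_0\Big)+\f_1,
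\end{equation}
where $\|R_2\|_x\le Ck^{C_2}K^{-1}\eps^2W$ and $\|\f_1\|_x/W$ is negligible. Fix $p_3\geq C_2+p_2+1$, subject to the earlier restriction.

\smallskip\noindent\emph{Step 4: the fixed point.}
The negligible bounds for $\f_0$ and $\f_1$ do not depend on $\eps$ or $F$. We can therefore choose a negligible amplitude with
$$\|\f_0\|_x+\|\f_1\|_x\le\eps^3W,\qquad W\le\eps^3 .$$
Set $\z=\z_0+\w+\bar\w+\w_1+\w_2$, and add (ii), (iii), (\ref{step1}) and (\ref{step3}). The terms containing $H_j$ and $\bar F$ cancel. Each term of $\mathcal E_{\y_0+\h}(\z)$ not yet counted is of order at least three in $\eps$, or quadratic in $\z$. It is thus a field, or the divergence of a tensor, with norm at most $Ck^C\eps^3W$. One more use of Lemma \ref{anti} gives
$$\mathcal E_{\y_0+\h}(\z)\equiv\dv\big(F+R(F)\big),\qquad\|R(F)\|_x\le Ck^{-p_2-1}\eps^2W .$$

Let $\zeta=1$ in the channel case. In the local case let $\zeta$ be a cutoff, equal to one on $O'$, with the support required in $\mathcal K$. For small $T$, the map $F\mapsto-\zeta R(F)$ sends $\mathcal K$ into itself. It is also continuous. Indeed, convergence in $\mathcal K$ implies convergence in $C^{0,1/4}_{loc}$, all sums above are locally finite, and the integrals defining $\mathcal I$ converge uniformly. The Schauder--Tychonoff theorem provides a fixed point, and there $F+R(F)=0$ wherever $\zeta=1$. The remaining claims follow from $|\nabla^j\h|\le C_jk^{C(j+1)}\eps$ and $\|\z-\z_0\|_x+\|\nabla(\z-\z_0)\|_x\le Ck^C\eps W$.
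\end{proof}

To construct $\z_0$ we write its equation as an evolution in $t$. Let
$$\tilde A=S'(D\y_0)+\eps^2\sum_jH_j,\qquad\Sigma=\tilde AD\z\mp(\y_0\otimes\z+\z\otimes\y_0)-qI,$$
with the upper sign for (N). For a reference frequency $k_*$, put $Z=(\z,\Sigma\e_3/k_*)$. The equation in (ii) with $\f_0=0$, together with $\dv\z=0$, is equivalent to a system of first order in $t$ for the six components of $Z$. Incompressibility gives $\partial_tz_3$. The first two components of $\Sigma\e_3$ give $\partial_tz_1$ and $\partial_tz_2$, since $\tilde A$ is positive. The third component gives $q$, and the momentum equation gives $\partial_t\Sigma\e_3$.

\begin{proposition}\label{cascade}
In the local case there is an approximate solution with $\y_0$ given by (\ref{flows}) and $|D\z_0|\geq ckW$ in $O$. If $\alpha>2$, then $\z_0$ is periodic in $x'$.
\end{proposition}

\begin{proof}
\emph{Step 1: frequencies.}
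Define $t_1=0$, $r_n=T-t_n$, $\ell_n=r_n^9$ and $t_{n+1}=t_n+\ell_n$. Then $t_n\uparrow T$ and $\ell_{n+1}/\ell_n=1+o(1)$. Let $I_n=\{t\geq0:|t-t_n|\le\ell_n\}$ and $\phi(t)=-r^{-19}/19$, so that $\phi'=-k$.

Near $(0,\pm\theta_*)$, on the side $\Delta>0$, the two positive roots of $Q$ are $\lambda_0\pm\lambda_1\sqrt\Delta$, with $\lambda_0,\lambda_1$ smooth and $\lambda_1\ne0$. Since $\partial_t\Delta\neq0$, one of them, which we call $\lambda(t,\theta)$, satisfies
$$\partial_t\log\lambda=(c_\pm+o(1))\Delta^{-1/2},\qquad c_\pm>0 .$$
Since $\partial_\theta\Delta\ne0$, there is $\theta_n$ near $(-1)^n\theta_*$ with $\Delta(t_n,\theta_n)=c_\pm^2r_n^4$. Take the planar vector of direction $\theta_n$ and length $k(t_n)/\lambda(t_n,\theta_n)$, and round it to $\xi_n\in\mathbb Z^2$. This changes $\theta_n$ by $O(1/k)$, and we keep the same name for the new angle. Put
$$\phi_n(t)=\phi(t_n)-|\xi_n|\int_{t_n}^t\lambda(s,\theta_n)\,ds .$$
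Then $\phi_n'(t_n)=\phi'(t_n)+O(r^{-2})$. On $I_n$ we have $\phi_n''=-(1+o(1))kr^{-2}$, whereas $\phi''=-20kr^{-1}$. Hence
\begin{equation}\label{gauss}
\phi_n-\phi=-\big(\tfrac12+o(1)\big)\,r_n^{-4}\Big(\frac{t-t_n}{\ell_n}\Big)^2+o(1)\qquad\mbox{on }I_n .
\end{equation}
On $[t_n,t_{n+1}]$ set $W=\max(e^{\phi_n},e^{\phi_{n+1}})$, extending $\phi_{n+1}$ slightly by the same formula. This function is continuous and $W'/W=-(1+o(1))k$, so it is a weight.

\smallskip\noindent\emph{Step 2: one mode.}
Take $k_*=|\xi_n|$, and factor $e^{i\xi_n\cdot x'}$ out of $Z$. The system becomes
$$\partial_tZ=\big(|\xi_n|M(t)+\mathcal R\big)Z .$$
Here $M$ is the matrix of the Stokes system with tensor $S'(D\y_0)$ and horizontal frequency $\xi_n/|\xi_n|$. The remainder $\mathcal R$ is a differential operator in $x'$ whose coefficients are polynomials in $x'$, with $j$th derivatives in $t$ of size $O(k^j)$. It includes the contribution of $\eps^2H_j$, because $k\eps^2\le1$.

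By (\ref{null}) and Proposition \ref{double}, $M$ has six distinct real eigenvalues: $\pm1$, and plus or minus the two positive roots of $Q$. The velocity components of the eigenvectors are $\nn$ and $\mm$, respectively. The smallest gap is comparable to $r^2$, and each eigenvalue has at most one close neighbour. So the matrix $P(t)$ of these eigenvectors satisfies $|P|\le C$ and $|P^{-1}|+|P'|\le Cr^{-2}$. Put the eigenvector of $-\lambda$ first and write $Z=e^{\phi_n}PY$. Then
$$\partial_tY=\diag(\beta_1,\dots,\beta_6)Y+\mathcal R'Y,$$
where $\beta_1=0$, each $\beta_l=O(k)$ is real and keeps its sign on $I_n$, and $\mathcal R'$ has coefficients $O(r^{-4})$.

Integrating from the appropriate end of $I_n$, we can solve $\partial_tY_l=\beta_lY_l+g$ with $\sup|Y_l|\le2\ell_n\sup|g|$. Starting from $Y^0=(1,0,\dots,0)$, we thus solve successively
$$\partial_tY^{j+1}=\diag(\beta_l)Y^{j+1}+\mathcal R'Y^j .$$
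Since $\ell_nr^{-4}$ is comparable to $k^{-1/4}$, each $Y^j$ is a polynomial in $x'$ with coefficients bounded by $C_jk^{-j/4}$. Each derivative in $t$ costs a factor $k$. Asymptotic summation gives a field $\z_n=\cO(e^{\phi_n})$ that solves the momentum and divergence equations on $I_n$ up to errors negligible relative to $e^{\phi_n}$. Moreover,
\begin{equation}\label{lead}
D\z_n=i|\xi_n|\,e^{i\xi_n\cdot x'+\phi_n}\big(X^\pm+o(1)\big),\qquad\pm=(-1)^n .
\end{equation}
If $\alpha>2$, the coefficients of $\mathcal R$, and hence the $Y^j$, do not depend on $x'$.

\smallskip\noindent\emph{Step 3: the sum.}
Multiply $\z_n$ and its pressure by a cutoff equal to one for $|t-t_n|\le\frac23\ell_n$ and supported in $|t-t_n|\le\frac34\ell_n$. Where the cutoff differs from one, (\ref{gauss}) gives $e^{\phi_n}\le e^{-r^{-4}/7}W$. So the new errors are negligible relative to $W$. Remove the error in the divergence by a negligible change in the first component. This is possible because $i\xi_{n,1}+\partial_1$ is invertible on polynomials and $|\xi_{n,1}|\geq ck$.

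Let $\z_0$ be the real part of the sum of these fields. Then (ii) holds. At each $t$ at most two consecutive modes are present, and the one that realizes $W$ is not cut off. By (\ref{lead}) and part 3 of Proposition \ref{double}, $|D\z_0|\geq ckW$. This gives (i), and (iii) follows from (\ref{algebraic}).
\end{proof}

In the channel, $\z_0$ must decay in both directions. The viscous term alone does not allow this, so we place an unstable vortex sheet in the middle.

\begin{proposition}\label{channel}
If $2<\alpha<3$, there is an approximate solution in the channel case with $\y_0=(U(t),0)$, where $U$ is odd and smooth up to $|t|=T$.
\end{proposition}

\begin{proof}
Let $k_c=\lceil4k_0\rceil$, $s=k_ct$, $t_*=\ell_1/20$ and $\mu_0=(1+\gamma)^{\alpha-2}$. For $V\in[0,10]$ define
$$U(t)=\sqrt2\,\gamma\int_0^t(\cos\vartheta,\sin\vartheta)\,dt'+\frac{\mu_0}2\,k_cV\,u_d(s)\,(0,1).$$
Here $\vartheta$ is $|t|$ mollified at scale $1/k_c$. The function $u_d$ is $u_0(s)=\mathrm{sign}(s)1_{|s|<s_0}$ mollified at scale $d$, and $s_0>1$ is a constant chosen below. Since $\alpha<3$, we can take for $d$ a fixed negative power of $k_c$ such that
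\begin{equation}\label{thin}
d\,(k_c^2/d)^{\alpha-2}\to0 .
\end{equation}
Then $\y_0=\cO(1)$ and $|D\y_0|\geq\gamma_0$, and for $s\geq s_0+1$ the flow is of the form (\ref{flows}).

\smallskip\noindent\emph{Step 1: an exact mode.}
We look for a decaying solution $\z=e^{ik_cx_2}\vv(s)$ of the first order system, with $k_*=k_c$. For this purpose only, we freeze $\tilde A$ for $|t|\geq3t_*$, and in the lower order terms we multiply $U$ by an even cutoff which equals one for $|t|\le3t_*$. We first work with $L_{\y_0}$, adding the term $\sigma\z$ in case (A).

In the variable $s$, the coefficients converge uniformly outside the three intervals where $u_d'\neq0$. Those intervals have length $O(d)$, and there the coefficients are $O((k_c^2/d)^{\alpha-2})$. By (\ref{thin}) the coefficients converge in $L^1(-s_0-1,s_0+1)$. The convergence is uniform in $V$ and $\eps$. The limit system has the constant tensor $S'(\sqrt2\gamma\,\e_1\odot\e_3)$ and the velocity $\frac{\mu_0}2k_cu\,\e_2$, where $u=Vu_0$. With $\vv=(v_1,\psi',-i\psi)$, it splits into
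\begin{equation}\label{OS}
(1+\kappa)v_1''=(1+iu)v_1,\qquad(\partial_s^2-1-iu)(\partial_s^2-1)\psi=0
\end{equation}
on the intervals where $u$ is constant. Continuity of $Z$ means that $v_1$, $v_1'$ and the vector
$$(\psi,\ \psi',\ \psi''+iu\psi,\ \psi'''-iu\psi')$$
are continuous. For $|s|>s_0$ the decay rates are $1$ and $(1+\kappa)^{-1/2}>\frac12$, so Lemma \ref{dich} applies.

Let $\mathcal D\subset\mathbb C^6$ be the three-dimensional space of values at $s=0$ of the solutions that decay as $s\to+\infty$. It depends continuously on $V$ and converges to the corresponding space of the limit system. By symmetry, the solutions that decay as $s\to-\infty$ correspond to $\iota\mathcal D$, where $\iota(a,b)=(-\bar a,\bar b)$ for $a,b\in\mathbb C^3$. For a basis $Z_1,Z_2,Z_3$ of $\mathcal D$, the number
$$e=\det(Z_1,Z_2,Z_3,\iota Z_1,\iota Z_2,\iota Z_3)$$
is real, and its sign does not depend on the basis. We claim that it has opposite signs at $V=0$ and $V=10$.

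Consider the limit system with a single jump of $u$, from $u_-$ to $u_+$. The first equation in (\ref{OS}) has no nonzero decaying solution, as one sees on multiplying it by $\bar v_1$. For the second, put $\beta_\pm=\sqrt{1+iu_\pm}$. In the coordinates above, the solutions decaying as $s\to\pm\infty$ are spanned by
$$\big(1,\mp1,\beta_\pm^2,\mp(2-\beta_\pm^2)\big)\qquad\mbox{and}\qquad\big(0,\mp1,\beta_\pm+1,\mp(\beta_\pm+2)\big).$$
Up to sign, the determinant of these four vectors is
\begin{equation}\label{evans}
2(\beta_-+\beta_+)\big(\beta_-^2-\beta_-\beta_++\beta_+^2+\beta_-+\beta_++1\big).
\end{equation}
For $u_\pm=\pm V$ and $w=\sqrt{1+V^2}$, the last factor equals $3-w+\sqrt{2+2w}$. It changes sign exactly once, at $V=4\sqrt3$, the classical neutral value \cite{TG,Dra}. In this case $e$ is that factor times a continuous nonvanishing function, which must be real. So the claim holds for the limit system with $s_0=\infty$.

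For $u_-=V$ and $u_+=0$, the determinant (\ref{evans}) is $2(\beta_-+1)(\beta_-^2+3)\neq0$. Thus at $s=s_0$ the decaying space is transversal to the space of growing solutions of the region $0<s<s_0$. Transported back to $s=0$, it converges as $s_0\to\infty$ to the decaying space of that region. We fix $s_0$ large, and the claim follows for all small $T$.

Hence $e=0$ for some $V$, which we fix. Then $\mathcal D\cap\iota\mathcal D$ contains a nonzero vector fixed by $\iota$, and this vector generates a decaying solution with odd real part. This settles case (N). In case (A), note that on solenoidal $H^1$ fields of frequency $k_c\e_2$ the operator just considered is a compact perturbation of a coercive one. It has index zero, so its adjoint also has a nontrivial kernel, in which we select an element with the same symmetry. For $|s|\geq s_0+1$ the adjoint system has the same limit, and for $|s|\le s_0+1$ its coefficients have bounded integrals. In both cases we call the resulting solution $Z_c$, and its real velocity $\z_c$.

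\smallskip\noindent\emph{Step 2: the junction.}
By Lemma \ref{dich}, $|Z_c|$ decays in $|t|$ at a rate at least $2k_0$. By Gronwall's lemma it decays at a rate at most $Ck_0$. On $[0,3t_*]$ we have $\phi_1'=-(1+o(1))k_0$. Normalize $Z_c$ so that $|Z_c|=e^{\phi_1}$ at $t=t_*$.

For $t\geq0$, take the field of Proposition \ref{cascade}, with its first mode constructed on $[t_*/4,\ell_1]$ and switched on in $[t_*/4,t_*/2]$. Add $\z_c$, switched off in $[2t_*,3t_*]$, and correct the divergence through the horizontal components. Extend the sum to an odd field $\z_0$. On $[0,3t_*]$ replace $W$ by $\max(|Z_c|,e^{\phi_1})$. Since $k_0t_*=T^{-11}/20$ and $\phi(0)=-T^{-19}/19$, this is still a weight. The new cutoffs act where the field concerned is at most $Ce^{-ck_0t_*}W$. So (i) and (ii) hold, and $|D\z_0|\geq cW$ for $|t|\geq t_*+C/k_0$.

\smallskip\noindent\emph{Step 3: good layers.}
Call a horizontal layer of thickness $c/k_0$ \emph{good} if $|D\z_0|\geq cW$ in it. We claim that every interval of length $C/k_0$ in $|t|\le3t_*$ contains a good layer. It suffices to consider $(s_0+1)/k_c\le t\le t_*-C/k_0$, where $\z_c$ dominates.

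Take a nonzero decaying solution of (\ref{OS}) with $u=0$, and write its rate of strain as $k_ce^{ik_cx_2}X(s)$. If $\psi=(c_1+c_2s)e^{-s}$ is not zero, then $X_{22}/X_{23}=2i\psi'/(\psi''+\psi)\to-i$. If $\psi=0$, then $X_{12}/X_{13}=iv_1/v_1'$ is imaginary. By analyticity, $\mathrm{Re}\,X(s)$ and $\mathrm{Im}\,X(s)$ are independent except at isolated points. By compactness of the unit sphere of such solutions, each unit interval contains a subinterval of fixed length on which $|\mathrm{Re}(e^{ik_cx_2}X)|\geq c|Z|$ for all $x_2$. Lemma \ref{dich} transfers this bound to $Z_c$, which proves the claim.

\smallskip\noindent\emph{Step 4: property (iii).}
The part of $\bar F$ in $|t|\geq3t_*/2$ is handled by (\ref{algebraic}). By a partition of unity, we may therefore assume that $\bar F$ is supported in a layer of thickness $1/k_0$ in $|t|\le2t_*$. Choose a good layer on each side of it, within distance $C/k_0$, and let $I$ be the interval spanned by the three layers. On $I$, both $W$ and $\eps$ vary by bounded factors.

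We solve $\cL_0\w+\nabla q=\dv\bar F$, $\dv\w=0$ in $\mathbb T^2\times I$, separately for each horizontal frequency $\xi'$. Recall that $S'\geq1$ and $|U|\le Ck_0$. Hence there is $C_*$ such that the Dirichlet problem is coercive for $|\xi'|>C_*k_0$, and for these frequencies we solve it by the Lax--Milgram lemma. For $|\xi'|\le C_*k_0$ we solve the first order system with zero data at the lower end. Its coefficients have bounded integrals over $I$, by (\ref{thin}), so Gronwall's lemma applies. In both cases the system bounds all derivatives of the solution, with losses polynomial in $k_0$ and $|\xi'|$. As $\bar F$ is smooth, we can sum over $\xi'$ and get $\w,q=\cO(k^{-a}\eps^2W)$.

Cut off $\w$ and $q$ inside the two good layers, and restore the divergence through the horizontal components. No correction is needed for $\xi'=0$, where $w_3=0$. Adding a horizontal field that depends only on $t$ and is supported in the upper layer, we obtain a field $\bar\w$ whose horizontal components have zero integral. The residual force is supported in the two good layers. In the lower one its horizontal mean vanishes, because the mode $\xi'=0$ vanishes there. In the upper one its horizontal components have zero integral, and the horizontal mean of its third component is a gradient. By the observation after Lemma \ref{anti},
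$$\cL_0\bar\w\equiv\dv(\bar F-F'),$$
with $F'=\cO(k^{-a}\eps^2W)$ supported in the good layers. Applying (\ref{algebraic}) to $F'$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Proposition \ref{exact} to the approximate solution of Proposition \ref{cascade} for part 1, and to that of Proposition \ref{channel}, with $T<\delta$, for part 2. Extend $\h$ and $\z$ by zero to $|t|\geq T$. The extensions are solenoidal, $\h$ is smooth and $\z\in C^{1,1/2}$. In part 1 we work in a ball of radius less than $T/2$ centred at $(0,0,T)$. In part 2 we extend $U$ to an odd smooth plane curve on $[-1,1]$, with $U'\neq0$ everywhere and $U(\pm1)=0$.

Put $\y=\y_0+\h$. Neither $D\y$ nor $D(\y+\z)$ vanishes, so $\y$ is a smooth flow with the smooth force $\uu=\mathcal A(\y)$. In part 2 it satisfies the boundary condition.

We check that $\mathcal E_\y(\z)\equiv0$ also across $|t|=T$. Every compactly supported solenoidal test field has the form $\curl\Psi$, with $\Psi$ compactly supported in the ball in part 1, and with $\Psi$ periodic in part 2. Test the equation with $\curl(\chi\Psi)$, where $\chi(t)$ cuts off a shrinking neighbourhood of $|t|=T$. The derivatives of $\chi$ grow like powers of $k$, while $\z$ and $\nabla\z$ are negligible. So we may pass to the limit. By de Rham's theorem there is a pressure, and by Lemma \ref{reg} the field $\z$ and the pressure are smooth.

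We take $\y_1=\y$ and $\y_2=\y+\z$ in case (N), and $\varphi=\z$ in case (A). By (i) and Proposition \ref{exact}, $D\z\neq0$ for $T/2<|t|<T$. Finally, in part 2 the pressure associated with $\z$ is even, and it is constant on each side of the layer. We can therefore normalize it to vanish on both sides.
\end{proof}

We now return to the control problems. Let $\tau$ denote time and $(\cdot,\cdot)$ the scalar product of $\mathbf L^2(\Omega)$. By a solution of an evolution equation we mean a solenoidal distributional solution that belongs to $L^2_{loc}([0,\infty);\mathbf W^{1,2}(\Omega))$ and is weakly continuous in $\mathbf L^2(\Omega)$. No boundary condition is imposed, so arbitrary wall controls are included.

\begin{corollary}\label{cor}
Let $2<\alpha<3$, and let $\uu,\y,\varphi$ be as in part 2(b) of Theorem \ref{main}. Let $\vv$ be any control supported in $|x_3|\geq\delta$.
\begin{enumerate}
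\item Every solution of $\partial_\tau\z+L_\y\z\equiv\vv$ satisfies $(\z(\tau),\varphi)=e^{\sigma\tau}(\z(0),\varphi)$. Thus the linearized system is not approximately controllable, not null controllable and not stabilizable.
\item Every solution of $\partial_\tau\mathbf Y+\mathcal A(\mathbf Y)\equiv\uu+\vv$ satisfies
$$\int_0^\infty\|\mathbf Y-\y\|_{1,2}^2\,d\tau\geq c\,|(\mathbf Y(0)-\y,\varphi)| .$$
Thus no control strategy achieves $\|\mathbf Y-\y\|_{L^2(0,\infty;\mathbf W^{1,2})}\le C\|\mathbf Y(0)-\y\|_{C^j}$ for all smooth data near $\y$, whatever $C$ and $j$.
\item If $\sigma=0$, the equation $L_\y\z\equiv\vv+\f$ has no solenoidal solution when $(\f,\varphi)\neq0$. Thus, if $\Omega_c\subset\{|x_3|\geq\delta\}$, the linearized constraint of $(P)$ at the admissible pair $(0,\y)$ is not surjective.
\end{enumerate}
\end{corollary}

\begin{proof}
Test each equation with $\varphi$. We have $(\vv,\varphi)=0$, and $(\z,\nabla q)=0$ because $q$ has compact support. This proves 1 and 3. For 2, note that $S'$ is globally Lipschitz when $2<\alpha<3$. Hence $g=(\mathbf Y-\y,\varphi)$ satisfies
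$$|g'-\sigma g|\le C\|\mathbf Y-\y\|^2_{1,2}.$$
If the integral in 2 is finite, then $g\to0$ along a sequence of times, and integrating $(e^{-\sigma\tau}g)'$ gives the inequality. For $\mathbf Y(0)=\y+s\varphi$ its right side is of order $|s|$, which excludes a bound of order $s^2$.
\end{proof}

Part 2 of the corollary does not rule out nonlinear control strategies that lack such a linear estimate. As for observation, part 2(a) of the theorem shows that the force, together with the velocity and the pressure everywhere outside a thin layer, need not determine the flow.

\begin{remark}
The third dimension is essential. In the plane, let two smooth flows with the same force agree on an open set. Near a boundary point of the interior of their coincidence set, the stream function of their difference solves a linear equation of order four with smooth coefficients. At that point, and in suitable axes, the principal symbol is a multiple of $|\xi|^4+4\kappa\xi_1^2\xi_2^2$. Its complex roots are simple, since $\kappa\neq0$ and $\kappa>-1$. By Calder\'on's theorem \cite{Cal}, the two flows agree in the whole connected domain.
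\end{remark}

\end{document}
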